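# COVERING A SYMMETRIC CROSSING SUPERMODULAR FUNCTION BY A GRAPH FROM A SWITCHABLE CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two edges $ab,cd$ of a graph can be switched in two ways, to $ac,bd$ or to $ad,bc$. We call a class of graphs *switchable* if one of the two switches always stays in the class. The graphs that obey a partition constraint are an example. We characterize when a symmetric crossing supermodular function $p$ is covered by a graph with given degrees from a given switchable class. The natural necessary conditions suffice unless $p$ contains one of four constructions. Three of them were found by Bernáth, Grappe, and Szigeti [*SIAM J. Discrete Math.*, 31 (2017), pp. 335–382] for partition constraints. The fourth is new, and no partition constraint detects it. We deduce minimax theorems and, given a minimization oracle, polynomial algorithms for covering under laminar capacities and for covering two functions, one of which satisfies a parity condition. This solves Jordán's simultaneous edge-connectivity augmentation problem when at least one of the two targets is even.

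**Key words.** edge-connectivity augmentation, splitting off, switching, supermodular function

**AMS subject classifications.** 05C40, 05C85

## 1. Introduction.

This paper is about side constraints in edge-connectivity augmentation.

The basic problem is to make a graph $\lambda$-edge-connected with as few new edges as possible. Watanabe and Nakamura [12] solved it, and Frank [8] added degree bounds and node-induced costs. Benczúr and Frank [3] solved its abstract form, the *covering of a symmetric crossing supermodular function $p$ by a graph*. In these problems the natural lower bound is always attained.

Under a *partition constraint*, every new edge must join two different classes of a given partition. Bang-Jensen et al. [2] treated this constraint for graphs, and Bernáth, Grappe, and Szigeti [5] treated it in the abstract form. Now one more edge may be needed. This happens only if $p$ contains a $C_4^*$-, $C_5^*$-, or $C_6^*$-construction, a structure whose definition does not mention the partition.

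In the *simultaneous augmentation problem* of Jordán [9], the side constraint is that the new edges must also augment a second graph. He found the optimum when both target connectivities are even, and a solution with at most one surplus edge otherwise. Simultaneous covering by hyperedges of unrestricted size is studied in [4, 6]. Fomin, Golovach, and Thilikos [7] prescribed the *shape* of the augmenting graph, for targets one and two.

We ask which property of the partition constraint is responsible for the theorem of [5], and whether the three constructions remain the only exceptions for every constraint with this property. The property we propose is *switchability*: of the two ways to switch two edges, at least one respects the constraint. It holds for laminar capacities, for the augmentations of a graph to an even target, for spanning trees, and for Hamiltonian cycles.

The answer is that exactly one construction has to be added, which we call $C_7^*$. Suppose that a degree specification is realized both by a cover of $p$ and by a member of a switchable class. We prove that a single graph does both, unless the degree specification is tight on a construction. In that case such a graph exists if and only if some member of the class contains certain diagonals of the construction (Theorem 17). Every such construction is a true exception for some switchable class (Corollary 18).

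Following Frank [8], we solve the degree specified version first, in section 4, and derive the minimization version in section 5. In section 6 we apply the results to laminar capacities, to simultaneous covering when one function is even, and to spanning trees and Hamiltonian cycles. Section 7 gives polynomial algorithms for the first two applications, also with costs.

Two ideas are borrowed. Getting stuck with four unmatched ends and then unsplitting edges is the strategy of [2, 5], and our ties correspond to the perilous sets of [5]. The counting in Lemma 7 abstracts Jordán's use of nonadmissible pairs [9]. The proof of Theorem 17 does not use the theorems of these three papers.

## 2. Definitions.

**Graphs and set functions.** Let $V$ be a finite set with $|V|\ge2$. Graphs have vertex set $V$, may have loops and parallel edges, and are identified with their edge multisets. An edge *leaves* $X$ if exactly one of its ends is in $X$. We write $d_G(X)$ for the number of edges leaving $X$, $i_G(X)$ for the number inside $X$, and $d_G(X,Y)$ for the number between disjoint sets $X$ and $Y$. A loop adds two to the degree.

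Sets $X,Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$, and $V-(X\cup Y)$ are nonempty. We say that $X$ *splits* $Y$ if $Y\cap X$ and $Y-X$ are nonempty.

Throughout, $p:2^V\to\mathbb Z$ is *symmetric crossing supermodular*. That is, $p(\emptyset)=0$, $p(X)=p(V-X)$, and $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ whenever $X,Y$ cross and are *$p$-positive*, meaning $p(X),p(Y)>0$. Let $p_G=p-d_G$. For crossing $p$-positive sets we have

$$p_G(X)+p_G(Y)\le p_G(X\cap Y)+p_G(X\cup Y)-2d_G(X-Y,\,Y-X),\tag{1}$$

$$p_G(X)+p_G(Y)\le p_G(X-Y)+p_G(Y-X)-2d_G(X\cap Y,\,V-(X\cup Y)).\tag{2}$$

We use tacitly that $X$ is $p$-positive if $p_G(X)\ge0$ and an edge of $G$ leaves $X$. The graph $G$ *covers* $p$ if $p_G\le0$.

A *degree specification* is a function $m:V\to\mathbb Z_+$ with $m(V)=2k$ even. It is *admissible* (for $p$) if $m(X)\ge p(X)$ for all $X$. A set is *tight* if $m(X)=p(X)>0$. Let $\sigma_p(Z)$ be the maximum of $\sum_{X\in\mathcal X}p(X)$ over the subpartitions $\mathcal X$ of $Z$, and let $\sigma_p=\sigma_p(V)$.

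**Theorem 1** (see [1, 8]). *The function $\sigma_p(\cdot)$ is monotone and supermodular. A vector $m:V\to\mathbb Z_+$ satisfies $m(X)\ge p(X)$ for all $X$ if and only if $m(Z)\ge\sigma_p(Z)$ for all $Z$. The minimum of $m(V)$ over these vectors is $\sigma_p$.*

A partition of $V$ into at least four sets is *$p$-full* if every nontrivial union of its members is $p$-positive and some member has value 1. Let $\dim(p)$ be the largest size of such a partition, or 0 if there is none. We call $m$ *legal* if $k\ge\dim(p)-1$.

**Theorem 2** (Benczúr and Frank [3]). *There is a cover of $p$ with degrees $m$ if and only if $m$ is admissible and legal.*

**Switchable classes.** The two *switches* of edges $ab,cd$ replace them by $ac,bd$ and by $ad,bc$. A class $\mathcal F$ of graphs is *switchable* if, for every $F\in\mathcal F$ and any two edges of $F$, at least one of the two switches gives a member of $\mathcal F$.

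A symmetric crossing supermodular function $q$ is *even* if $q(X\cap Y)+q(X-Y)-q(X)$ is even for all crossing $q$-positive $X,Y$. One example is $\lambda-d_H$, taken on nontrivial sets, for a graph $H$ and an even $\lambda$. Another is any symmetric function no two of whose positive sets cross.

**Constructions and obstructions.** Let $\mathcal A=\{A_1,\dots,A_\ell,B_1,\dots,B_t\}$ be a partition of $V$ into $p$-positive sets whose values sum to $\sigma_p$. The sets $A_i$ are cyclically ordered, and their indices are read modulo $\ell$.

**Definition 3.** *The partition $\mathcal A$ is a* construction *in the following two cases.*

1. *We have $\ell=4$ and $t=0$, the number $p(A_i)+p(A_{i+1})-p(A_i\cup A_{i+1})$ is odd for all $i$, and*
$$p(A_1\cup A_2)+p(A_2\cup A_3)=p(A_1)+p(A_3)=p(A_2)+p(A_4).$$
*Then $\mathcal A$ is a* $C_4^*$-construction.
2. *We have $\ell\in\{4,6\}$ and $\ell+t\ge5$, and for all $i,j$,*
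$$p(A_i)=p(A_i\cup A_{i+1})=p(A_i\cup B_j)=1,\qquad p(B_j)=2,$$
*while $p(A_i\cup A_h)\le0$ for distinct nonconsecutive $A_i,A_h$. Then $\mathcal A$ is a* wheel.

The wheels with $\ell=4$ are the $C_5^*$-constructions of [5], and those with $\ell=6$ and $t=0$ are the $C_6^*$-constructions. We call those with $\ell=6$ and $t\ge1$ *$C_7^*$-constructions*. The definition of $C_4^*$ in [5] has one more condition, which holds automatically when $p$ has a cover with $\sigma_p/2$ edges.

A construction is an *obstruction* for $(p,m)$ if $m$ is admissible and $m(V)=\sigma_p$. All its members are then tight. Let $F/\mathcal A$ be the graph obtained from $F$ by shrinking each member of $\mathcal A$ to a vertex, keeping loops.

**Definition 4.** *A* diagonal *in $F$ is a path of $F/\mathcal A$ from some $A_i$ to $A_{i+\ell/2}$ whose inner vertices are among the $B_j$. A graph* braces *a wheel if it contains a diagonal. It* braces *a $C_4^*$-construction if it contains a diagonal for each cyclic order in which the four sets form a $C_4^*$-construction.*

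Up to reversal there are at most three such orders, and we call them *valid*.

**Stubs.** When $m$ is fixed, replace each vertex $v$ with $m(v)\ge2$ by $m(v)$ copies of degree one. Give the value 0 to every set that separates two copies of a vertex. This preserves crossing supermodularity, evenness, and obstructions, because no positive set separates copies.

We may thus assume that $m$ is the incidence vector of a set $S$ of $2k$ *stubs*. The graphs with degrees $m$ become the perfect matchings of $S$. A switchable class becomes a switchable family of perfect matchings. We keep this convention in sections 3.2–4.2, where a *cover* is a perfect matching of $S$ that covers $p$.

A *partial cover* is a subset $G$ of a cover. The stubs not matched by $G$ are *free*. Note that $p_G(X)$ is at most the number of free stubs in $X$.

## 3. Preliminaries.

### 3.1. Positive sets.

**Claim 5.** *Let $B,C$ be disjoint nonempty sets with $p_G(C)\le1\le p_G(B\cup C)$. If $Z$ is $p$-positive and $B\subsetneq Z\subseteq V-C$, then $p_G(Z-B)\ge p_G(Z)$.*

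*Proof.* If $Z\ne V-C$, apply (2) to $Z$ and $B\cup C$. Otherwise use symmetry. ∎

We refer to this as *deleting $B$ by means of $C$*. With $G=\emptyset$ it applies to $p$ itself. Write $A_I=\bigcup_{i\in I}A_i$ and $B_J=\bigcup_{j\in J}B_j$.

**Claim 6.** *Let $\{A_1,\dots,A_\ell,B_1,\dots,B_t\}$ be a partition of $V$ with $p(A_i)=1\le p(A_i\cup B_j)$ for all $i,j$. Let $\emptyset\ne I\subsetneq\{1,\dots,\ell\}$. If one of $p(A_I)$ and $p(A_I\cup B_J)$ is positive, then they are equal.*

*Proof.* If $A_I\cup B_J$ is positive, delete the sets $B_j$, $j\in J$, by means of some $A_h$ with $h\notin I$. This gives $p(A_I)\ge p(A_I\cup B_J)$. If $A_I$ is positive, delete the same sets from $V-A_I$ by means of some $A_i$ with $i\in I$. This gives the reverse inequality. ∎

### 3.2. Switchable families.

Let $\mathcal F$ be a nonempty switchable family of perfect matchings of $S$. If $G$ is contained in a member, then $\mathcal F/G=\{F-G:G\subseteq F\in\mathcal F\}$ is again nonempty and switchable. Write $x\sim y$ if no member of $\mathcal F$ contains $xy$.

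**Lemma 7.**

1. *The relation $\sim$ is an equivalence relation, and its classes have size at most $k$.*
2. *Any two nonempty switchable families on $S$ have a common member.*

*Proof.*

1. Let $x,y,z$ be distinct, and let a member contain $xz$. Switching $xz$ with the edge at $y$ gives a member containing $xy$ or $yz$. This proves transitivity. A member has no edge inside a class, which gives the bound.
2. Fix a stub $x$. Its classes in the two families together contain at most $2k-1$ stubs. Hence some edge $xy$ occurs in both families. Fix this edge and use induction. ∎

### 3.3. Rings.

Let $G$ be a partial cover with free stubs $a_1,\dots,a_\ell$, where $\ell\in\{4,6\}$. Write $r=p_G$. A *ring* of $G$ is a cyclically ordered partition $(A_1,\dots,A_\ell)$ of $V$ such that

- $a_i\in A_i$ and $r(A_i\cup A_{i+1})\ge1$ for all $i$, and
- $G+a_ia_h$ is a partial cover for all distinct nonconsecutive $i,h$.

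**Lemma 8.** *A ring has the following properties.*

1. *We have $r\le1$. Moreover, $r(Z)\le0$ if $Z$ has no free stub, or has exactly two and they are nonconsecutive.*
2. *We have $r(A_i)=r(A_i\cup A_{i+1})=1$.*
3. *If $Z$ crosses some $A_i$, then $r(Z)\le0$. Hence, if $r(Z)=1$ and $Z$ contains a part and misses two free stubs, then $Z$ is a union of parts.*
4. *If $Y,Z$ cross, $r(Y)=1$, and $r(Z)\ge0$, then no edge of $G$ leaves both. Hence each edge of $G$ lies in a part or joins consecutive parts.*

*Proof.*

1. The second assertion holds because some completion of $G$ to a cover adds no edge leaving $Z$. For the first, take $Z$ with $r(Z)\ge2$ and with as few free stubs as possible. Both $Z$ and $V-Z$ have at least two. Choose $a_i\in Z$ with $a_{i+1}\notin Z$. Then $Y=A_i\cup A_{i+1}$ crosses $Z$, and $r(Y-Z)\le1$. So (2) gives $r(Z-Y)\ge2$, a contradiction.
2. Apply (1) to $A_{i-1}\cup A_i$ and $A_i\cup A_{i+1}$, and use point 1.
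3. By symmetry assume $a_i\notin Z$. If $r(Z)\ge1$, then (1) gives $r(Z\cup A_i)\ge2$, which is impossible. A set as in the second assertion crosses every part that it splits.
4. Such an edge is counted in (1) or in (2), which gives $1\le1+1-2$. An edge from $A_i$ to a nonconsecutive part would leave both $A_{i-1}\cup A_i$ and $A_i\cup A_{i+1}$. ∎

**Lemma 9.** *Let $H$ be a cover.*

1. *If neither switch of $a_1a_3,a_2a_4\in H$ gives a cover, then $H-a_1a_3-a_2a_4$ has a ring with $a_i\in A_i$.*
2. *Let $d_H(T)=p(T)$, and let $xx',yy'\in H$ leave $T$, with $x,y\in T$. Then the switch to $xy',yx'$ gives a cover.*

*Proof.*

1. The switch to $a_1a_2,a_3a_4$ violates a set $X$. After complementing, its free stubs are exactly $a_1,a_2$, and $r(X)\ge1$. The other switch gives such a set $Y$ for $a_2,a_3$. Take $(X-Y,\ X\cap Y,\ Y-X,\ V-(X\cup Y))$.
2. The other switch violates $T$. If both fail, then $H-xx'-yy'$ has a ring and $r(T)=2$, contrary to Lemma 8.1. ∎

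Consider a ring with $\ell=4$ and an edge $e=uv$ of $G$ inside $A_1$. Let $j\in\{2,4\}$. An end $x$ of $e$ is *tied to $a_j$ by $U$* if
$$U\subseteq A_1-a_1,\qquad U\cap\{u,v\}=\{x\},\qquad r(U\cup A_j)=0.$$

**Lemma 10.**

1. *At most one end of $e$ is tied to $a_j$.*
2. *Let $N$ be a perfect matching between $\{a_1,u,v\}$ and $\{a_2,a_3,a_4\}$ that joins no tied pair. Then $G-e+N$ is a cover.*

*Proof.*

1. Suppose the two ends are tied by $U$ and $U'$. The sets $U\cup A_j$ and $U'\cup A_j$ cross, and their union crosses $A_1$. So (1) gives $0\le1+0-2$.
2. Suppose that $p_{G-e}(Z)>d_N(Z)$. If $Z$ is contained in $A_1$ or in $V-A_1$, then $d_N(Z)$ is the number of stubs of $Z$ that are free for $G-e$, so $Z$ is not violated. The same holds for $V-Z$. Hence $Z$ crosses $A_1$.

   By Lemma 8.3, it follows that $r(Z)=0$, that $e$ leaves $Z$, and that $d_N(Z)=0$. After complementing, $Z$ contains exactly one edge $xa_j$ of $N$, and then $x\in\{u,v\}$. As $r(Z\cap A_1)\le0$, (1) gives $r(Z\cup A_1)=1$. By Lemma 8.1 and 8.3, $j\ne3$ and $Z\cup A_1=A_1\cup A_j$. Thus $x$ is tied to $a_j$ by $Z\cap A_1$, a contradiction. ∎

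### 3.4. Even functions.

**Lemma 11.** *Let $q$ be even.*

1. *The function $q_G$ is even for every graph $G$.*
2. *The graphs that cover $q$ form a switchable class.*
3. *Every degree specification admissible for $q$ is realized by a cover of $q$.*

*Proof.*

1. The number $d_G(X\cap Y)+d_G(X-Y)-d_G(X)$ is even.
2. Otherwise Lemma 9.1 gives a ring. By Lemma 8.2, the sets $A_1\cup A_2$ and $A_2\cup A_3$ then contradict point 1.
3. Suppose that a $q$-full partition has three members $X_1,X_2,X_3$ of value 1. Deleting $X_2$ by means of $X_3$ shows that $q(X_1\cup X_2)=1$. Then $X_1\cup X_2$ and $X_2\cup X_3$ contradict evenness. Hence $\sigma_q\ge2\dim(q)-2$, and Theorem 2 applies. ∎

## 4. Degree specified version.

### 4.1. Necessary conditions.

**Lemma 12.** *Let $\mathcal A$ be an obstruction.*

1. *Every cover braces $\mathcal A$. If $\mathcal A$ is of type $C_4^*$, then for each valid order every cover has an $A_1A_3$-edge and an $A_2A_4$-edge.*
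2. *Let $\mathcal A$ be a wheel. Let $H$ be a perfect matching such that $H/\mathcal A$ consists of $\ell/2$ paths, none of which joins consecutive sets $A_i,A_{i+1}$. Then $H$ is a cover.*

*Proof.*

1. A cover $H$ has no edge inside a tight set. For type $C_4^*$ we have $m(A_1\cup A_3)=k$, so there are as many $A_1A_3$-edges as $A_2A_4$-edges. If there are none, then
$$d_H(A_1\cup A_2)+d_H(A_2\cup A_3)=k=p(A_1\cup A_2)+p(A_2\cup A_3).$$
Hence $p(A_1\cup A_2)=d_H(A_1\cup A_2)\equiv p(A_1)+p(A_2)\pmod 2$, a contradiction.

   For a wheel, the paths of $H/\mathcal A$ pair up the sets $A_i$. By Claim 6, no pair is consecutive. For $\ell=4$ both paths are therefore diagonals. For $\ell=6$ some path joins an odd index to an even index, and it is a diagonal.
2. Choose $Z$ with $p_H(Z)\ge1$ that splits as few members of $\mathcal A$ as possible. Suppose it splits $T\in\mathcal A$. We have $p_H(T)=0$, and $p_H\le0$ on the subsets of $T$. So $Z$ crosses $T$, and (1) gives $p_H(Z\cup T)\ge1$, a contradiction. Thus $Z=A_I\cup B_J$. By symmetry, assume $|I|\le\ell/2$.

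   If $I=\emptyset$, deleting all but one $B_j$ gives $p(Z)\le2\le d_H(Z)$. Otherwise $p(Z)=p(A_I)$ by Claim 6. Deleting the sets $A_i$ one at a time, each by means of a neighbor outside the current set, gives $p(A_I)\le1$. So $d_H(Z)=0$, and $I$ consists of the two ends of one path. But then $p(A_I)\le0$. ∎

**Claim 13.** *If a cover exists, then the members of an obstruction are the maximal tight sets.*

*Proof.* A tight set $T$ has $m(T)\le k$, and a member $A$ has $m(A)<k$. So if they meet, $T\cup A$ is tight by (1). A tight set contained in no member therefore extends to a tight union of at least two members.

The sets $A_i\cup A_{i+1}$ are not tight. Any other such union contains two members that are not consecutive sets $A_i,A_{i+1}$. By Lemma 12, some cover has an edge between these two members, so the union is not tight either. ∎

### 4.2. Critical matchings.

Let $\mathcal F$ be a nonempty switchable family. A matching is *common* if it is a partial cover and is contained in a member of $\mathcal F$. A common matching with $k-2$ edges is *critical* if no cover in $\mathcal F$ contains it.

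If $G$ is critical, then $\mathcal F/G$ contains at least two of the three matchings of the free stubs. So $G$ has exactly one completion to a cover, and it has a ring by Lemma 9.1. For any ring of $G$, this completion is $a_1a_3,a_2a_4$, and the other two matchings belong to $\mathcal F/G$.

**Lemma 14.**

1. *If a common matching $D$ is contained in no cover in $\mathcal F$, then it is contained in a critical matching.*
2. *If no edge of a critical matching lies inside a part of its ring, then the ring is a $C_4^*$-obstruction.*

*Proof.*

1. Let $D'\supseteq D$ be a maximal common matching, and let $H\supseteq D'$ be a cover. Let $\sim$ refer to $\mathcal F/D'$. By maximality, $x\sim y$ whenever $D'+xy$ is a partial cover. By Lemma 7.1, $H-D'$ has two edges $a_1a_3,a_2a_4$ in different classes. Neither switch of them gives a cover, so $G=H-a_1a_3-a_2a_4$ has a ring.

   Suppose there is an edge $uv\in G-D'$. If it lies in a part, say in $A_1$, then Lemma 10 gives a cover containing $D'+a_1a_2$. Otherwise we may assume $u\in A_1$ and $v\in A_2$. Lemma 9.2, applied to $A_1$ and to $A_2$, then gives $a_1\sim v\sim u\sim a_2$. In both cases $a_1\sim a_2$, a contradiction. So $D'=G$ is critical.
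2. We have $p(A_i)=1+d_G(A_i)=m(A_i)$ and $p(A_i\cup A_{i+1})=1+d_G(A_i\cup A_{i+1})$. This gives the parity condition and $\sigma_p=m(V)$. Every edge joins consecutive parts, so the three sums in Definition 3.1 all equal $2+|G|$. ∎

For a ring and $U\subseteq A_i-a_i$, write $\widehat U=A_{i-1}\cup U\cup A_{i+1}$. A ring of $G$ is *layered* if every edge of $G$ lies inside some $A_i$ and leaves a set $U\subseteq A_i-a_i$ with $r(\widehat U)\ge0$.

**Lemma 15.** *Suppose that $\mathcal F$ contains no cover, and that a critical matching has an edge inside a part of its ring. Then some partial cover $G$ has a layered ring with $\ell+|G|\ge5$.*

*Proof.* We first show the following.

$(*)$ *For any critical $G$, any ring of $G$, and any $e\in G$ inside $A_1$, each of $a_2,a_4$ has an end of $e$ tied to it.*

Suppose no end is tied to $a_4$. By Lemma 10.2, $G-e+a_1a_2$ has two completions to a cover. It is also contained in the member $G+a_1a_2+a_3a_4$ of $\mathcal F$. So it is critical with two completions, which is impossible. The case of $a_2$ is symmetric, and $(*)$ follows.

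Now let $G$ be the given critical matching.

*Case 1. Every edge inside a part has the same end tied to both neighboring free stubs.*

Let such an edge lie in $A_1$, with ties by $U'$ and $U''$, and put $U=U'\cup U''$. The edge leaves $U$. Applying (1) to $U'\cup A_2$ and $U''\cup A_4$ gives $r(\widehat U)\ge0$.

It remains to exclude an edge $f$ between consecutive parts. Fix one set $U$ as above. The set $\widehat U$ crosses every $A_i\cup A_{i+1}$, and $f$ leaves one of these. By Lemma 8.4, $f$ does not leave $\widehat U$. So $f$ joins $U$ to $A_2$ or to $A_4$, say to $A_2$. Deleting $A_2$ from $\widehat U$ by means of $A_3$ gives $r(U\cup A_4)\ge0$. Now $f$ leaves the crossing sets $A_1$ and $U\cup A_4$, contrary to Lemma 8.4. So the ring is layered.

*Case 2. For some edge $e=uv$, say inside $A_1$, $u$ is tied to $a_2$ by $U$ and $v$ is tied to $a_4$ by $U'$.*

The sets $U,U'$ are disjoint, since otherwise (1) for $U\cup A_2$ and $U'\cup A_4$ gives $0\le0+1-2$. Applying (2) to each of these two sets and $A_1$ gives $r(A_1-U)\ge0$ and $r(A_1-U')\ge0$. Hence, in the cyclic partition
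$$(A_1-U-U',\ U,\ A_2,\ A_3,\ A_4,\ U'),$$
the union of any two consecutive parts has $p_{G-e}\ge1$. By Lemma 10 and the completion of $G$, each of the following completes $G-e$ to a cover:
$$\{a_1a_3,\,a_2a_4,\,uv\},\quad\{a_1a_2,\,ua_4,\,va_3\},\quad\{a_1a_4,\,va_2,\,ua_3\},\quad\{a_1a_3,\,ua_4,\,va_2\}.$$
They contain all nine nonconsecutive pairs, so the partition is a ring of $G-e$.

Each opposite pair $a_1a_3$, $ua_4$, $va_2$ occurs in two completions. It therefore occurs in no member of $\mathcal F/(G-e)$, as that would give a critical matching with two completions. By Lemma 7.1, these three pairs are exactly the classes of $\mathcal F/(G-e)$.

Rename $G-e$ as $G$, and the new ring and its free stubs as $(A_1,\dots,A_6)$ and $a_1,\dots,a_6$. We have shown that $G+a_{i-1}a_{i+1}$ is critical for every $i$. We prove that this ring is layered.

Let $f\in G$. By Lemma 8.4 and symmetry, $f$ has one end in $A_1$ and the other in $A_1\cup A_2$. The critical matching $G'=G+a_6a_2$ has the ring $(A_6\cup A_1\cup A_2,\,A_3,\,A_4,\,A_5)$, and $f$ lies in its first part. By $(*)$, $f$ leaves a set $Z$ with
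$$A_5\subseteq Z\subseteq(A_5\cup A_6\cup A_1\cup A_2)-a_1,\qquad r(Z)\ge p_{G'}(Z)=0.$$

Suppose $f$ joins $A_1$ to $A_2$. Let $Y$ be the one of $A_6\cup A_1$ and $A_2\cup A_3$ that contains the end of $f$ in $Z$. Then $Y$ crosses $Z$ and $f$ leaves both, contrary to Lemma 8.4. So $f$ lies in $A_1$, and $Z$ crosses $A_1$.

By Lemma 8.3, $r(Z)=0$, so $a_6a_2$ does not leave $Z$. By (1), $r(Z\cup A_1)=1$. Thus $Z\cup A_1$ is a union of parts, and by Lemma 8.1 it is not $A_1\cup A_5$. It follows that $Z=A_5\cup\widehat W$, where $W=Z\cap A_1$. Deleting $A_5$ by means of $A_4$ gives $r(\widehat W)\ge0$, as required. ∎

**Lemma 16.** *If a partial cover $G$ has a layered ring with $\ell+|G|\ge5$, then there is a wheel obstruction.*

*Proof.* No edge of $G$ leaves a part, so $p=r$ on unions of parts. Fix $i$ and let
$$\mathcal U=\{U\subseteq A_i-a_i:\ r(\widehat U)\ge0,\ d_G(U)\ge1\}.$$
For $U\in\mathcal U$, deleting $A_{i+1}$ or $A_{i-1}$ from $\widehat U$ gives $r(A_{i-1}\cup U)\ge0$ and $r(U\cup A_{i+1})\ge0$. Applying (2) to these two sets gives $0\le2-2d_G(U)$. Together with Lemma 8.3, this yields
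$$d_G(U)=1,\qquad p(A_{i-1}\cup U)=p(U\cup A_{i+1})=p(\widehat U)=1.\tag{3}$$

The family $\mathcal U$ is closed under intersection. Indeed, let $U,W\in\mathcal U$ be incomparable. By (1) and Lemma 8.1, $r$ vanishes on $\widehat U\cap\widehat W$ and on $\widehat U\cup\widehat W$. Supermodularity of $p$ then gives $2\le d_G(U\cap W)+d_G(U\cup W)$. The last term is at most 1 by (3), so $U\cap W\in\mathcal U$.

For each edge $f$ inside $A_i$, choose a minimal $U_f\in\mathcal U$ that $f$ leaves. These sets are distinct by (3). The edge leaving $U_f\cap U_g$ is $f$ or $g$, so by minimality $U_f$ and $U_g$ are nested. We obtain a chain
$$U_1\subsetneq\dots\subsetneq U_s\subsetneq U_{s+1}:=A_i.$$
The edge leaving $U_h$ leaves no other set of the chain. Hence $A_i^*:=U_1$ contains one stub, and each *layer* $U_{h+1}-U_h$ contains two. We show that the sets $A_i^*$, together with the layers of all the parts, form a wheel.

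Let $B=U_{h+1}-U_h$. By (3), we can delete $U_h$ from $U_{h+1}\cup A_{i\pm1}$ by means of $A_{i\mp1}$. So $p(B\cup A_{i\pm1})\ge1$. Thus a layer of $A_i$ can be deleted by means of either neighbor of $A_i$. Deleting layers from $A_i$ and from $A_i\cup A_{i+1}$ shows that the sets $A_i^*$, $A_i^*\cup B$, and $A_i^*\cup A_{i+1}^*$ are positive. By admissibility, $p(A_i^*)=1$.

If $A_j^*\cup B$ is positive, then so is $A_j^*\cup A_{j+1}^*\cup B$ by (1). Deleting $A_j^*$ by means of $A_{j-1}^*$ shows that $A_{j+1}^*\cup B$ is positive. Hence $A_j^*\cup B$ is positive for all $j$, and Claim 6 applies to the new partition.

That claim gives $p(A_j^*\cup B)=p(A_j^*\cup A_{j+1}^*)=1$. For nonconsecutive $j,h$ we have $p(A_j\cup A_h)\le0$, so it also shows that neither $A_j^*\cup A_h^*$ nor $A_j^*\cup A_h^*\cup B$ is positive. Now (1) for $A_1^*\cup B$ and $A_3^*\cup B$ gives $p(B)\ge2$. All members are therefore tight, and their values sum to $m(V)=\sigma_p$. There are $t=|G|$ layers, so $\ell+t\ge5$. ∎

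### 4.3. Splitting off theorem.

**Theorem 17.** *Let $p$ be symmetric crossing supermodular, and let $m$ be admissible and legal. Let $\mathcal F$ be a nonempty switchable class of graphs with degrees $m$.*

1. *If $(p,m)$ has no obstruction, then some member of $\mathcal F$ covers $p$.*
2. *If $\mathcal A$ is an obstruction, then some member of $\mathcal F$ covers $p$ if and only if some member of $\mathcal F$ braces $\mathcal A$.*

*Proof.* Pass to stubs. By Theorem 2, the empty matching is common. If $\mathcal F$ contains no cover, then Lemma 14.1 gives a critical matching. Lemma 14.2, or else Lemmas 15 and 16, give an obstruction. This proves point 1.

In point 2, necessity is Lemma 12.1. For sufficiency, let $F\in\mathcal F$ brace $\mathcal A$.

*Suppose that $\mathcal A$ is a wheel.* Let $a_i$ be the stub of $A_i$, and let $D\subseteq F$ be a diagonal, say starting at $A_1$. Group the stubs not matched by $D$ into pairs. Take the two stubs of each unused $B_j$, and add $\{a_2,a_4\}$ if $\ell=4$, or $\{a_2,a_3\}$ and $\{a_5,a_6\}$ if $\ell=6$.

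The matchings that link these pairs into a single cycle form a nonempty switchable family, since one of the two switches reverses a segment of the cycle. By Lemma 7.2, one such matching $N$ belongs to $\mathcal F/D$. By Lemma 12.2, $D+N$ is a cover.

*Suppose that $\mathcal A$ is of type $C_4^*$.* Let $D\subseteq F$ consist of one diagonal for each valid order. By Lemma 12.1, any cover has edges between the same pairs of members. By Lemma 9.2, permuting the stubs within a member of $\mathcal A$ takes covers to covers. So $D$ is common.

If no cover in $\mathcal F$ contains $D$, take a critical $G\supseteq D$ and a ring of $G$. We claim that each $T\in\mathcal A$ lies in a part of this ring. As $T$ is tight, $r(T)$ equals the number of free stubs in $T$, which is thus at most one. Choose a part $C$ that meets $T$ and contains its free stub, if it has one.

Suppose that $T\not\subseteq C$. If $C\subseteq T$, then $r(T\cup C)=1$. Otherwise $T$ and $C$ cross, and $r(T\cap C)\le r(T)$, so (1) again gives $r(T\cup C)=1$. By Lemma 8.3, $T\cup C$ is a union of parts. It has only one free stub, so it equals $C$, a contradiction.

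Hence the parts of the ring are the members of $\mathcal A$. They are tight, so they contain no edge of $G$. By Lemma 14.2, the order of the ring is valid. Its diagonal in $D$ contradicts Lemma 8.4. ∎

The list of constructions cannot be shortened.

**Corollary 18.** *Let $m$ be admissible and legal. Every nonempty switchable class of graphs with degrees $m$ contains a cover of $p$ if and only if $(p,m)$ has no obstruction.*

*Proof.* Given an obstruction, we find an even function $q$ that has covers with degrees $m$, none of which braces the obstruction. Lemma 11.2 and Theorem 17 then finish the proof.

For type $C_4^*$, put $q(A_1\cup A_3)=q(A_2\cup A_4)=k$, and $q=0$ elsewhere. The covers are the bipartite graphs between these two sets.

For a wheel, consider the partition of $V$ into the sets $A_i\cup A_{i+\ell/2}$ and $B_j$. Put $q=2$ on the nontrivial unions of its members, and $q=0$ elsewhere. After these members are shrunk, the covers with degrees $m$ become the Hamiltonian cycles. A diagonal would become a shorter cycle. ∎

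*Example.* Let $V=\{a_1,\dots,a_6,b_1,\dots,b_t\}$ with $t\ge1$. For $I\subseteq\mathbb Z_6$, let $g(I)=0$ if $I$ is empty or full, $g(I)=1$ if $I$ is any other cyclic interval, and $g(I)=2$ otherwise. For nontrivial $X$ put
$$p(X)=2-g(\{i:a_i\in X\}).$$
The submodular inequality for $g$ holds for any two intervals. Indeed, either their intersection and union are both intervals, or one of these is empty or full. So $p$ is symmetric crossing supermodular.

With $m(a_i)=1$ and $m(b_j)=2$, the singletons form a $C_7^*$-obstruction. By Lemma 12.2 a cover exists, and by Claim 13 there is no obstruction of another type. Hence, by [5, Theorem 62], every partition constraint that can be met with degrees $m$ can be met by a cover of $p$. Yet $p$ has no such cover in common with the even function of Corollary 18.

## 5. Minimization version.

Let $\mathcal F$ be a switchable class whose members may have different degrees. Let $OPT$ be the minimum number of edges of a member that covers $p$. Let $\Phi$ be the minimum number of edges of a member whose degrees are admissible and legal, and assume that such a member exists. By Theorem 2, $OPT\ge\Phi$.

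A construction is a *configuration* for $(p,\mathcal F)$ if $\sigma_p=2\Phi$ and it is braced by no member of $\mathcal F$ with $\Phi$ edges and admissible degrees.

**Theorem 19.** *We have $OPT=\Phi$ if and only if there is no configuration. If there is one, and every member of $\mathcal F$ can be extended within $\mathcal F$ by one edge, then $OPT=\Phi+1$.*

*Proof.* By Lemma 12.1, a configuration excludes a cover in $\mathcal F$ with $\Phi$ edges. Suppose there is no configuration. Choose $F\in\mathcal F$ attaining $\Phi$. If there is a construction and $\sigma_p=2\Phi$, choose $F$ so that it braces this construction. Then apply Theorem 17 to the members with the same degrees as $F$.

For the last assertion, extend a member attaining $\Phi$ by one edge. The new degrees are admissible and legal, and their sum exceeds $\sigma_p$. So there is no obstruction. ∎

## 6. Applications.

To evaluate $\Phi$ we use a standard fact. Let $b$ be an integer polymatroid rank function with $b(V)=2k$. Then

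$$\text{an admissible }m\text{ with }m(V)=2k\text{ and }m(Z)\le b(Z)\text{ for all }Z\text{ exists}\iff\sigma_p(Z)\le b(Z)\text{ for all }Z.\tag{4}$$

Indeed, Frank's discrete sandwich theorem (see [11]) gives an integer modular function between the supermodular $\sigma_p(\cdot)$ and the submodular $b$. It can then be increased to a base of $b$.

### 6.1. Laminar capacities.

Let $\mathcal L$ be a laminar family of nonempty proper subsets of $V$, with capacities $u:\mathcal L\to\mathbb Z_+\cup\{\infty\}$. We require that $i_F(L)\le u(L)$ for all $L\in\mathcal L$. A partition constraint is the case where $\mathcal L$ is a partition and $u=0$.

**Theorem 20.** *The minimum number of edges of a cover of $p$ that respects the capacities is*
$$\Phi=\max\Big\{\lceil\sigma_p/2\rceil,\ \dim(p)-1,\ \max_{L\in\mathcal L}\big(\sigma_p(L)-u(L)\big)\Big\},$$
*unless a configuration exists, and then it is $\Phi+1$.*

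*Proof.* For fixed degrees $m$, the capacities say that $d_F(L)\ge m(L)-2u(L)$. This is the requirement to cover a symmetric function whose positive sets are members of $\mathcal L$ or their complements. No two of these cross, so the function is even. By Lemma 11, the class is switchable, and it has a member with degrees $m$ if and only if
$$m(L)\le k+u(L)\quad\text{for all }L\in\mathcal L.\tag{5}$$

The laminar polymatroid given by (5) and $m(V)\le2k$ has rank function
$$b(Z)=\min\big(\{2k\}\cup\{k+u(L):Z\subseteq L\in\mathcal L\}\big)\qquad(Z\ne\emptyset).$$
So (4) gives the value of $\Phi$. Some two vertices lie in no common member of $\mathcal L$, and an edge between them can always be added. Now apply Theorem 19. ∎

### 6.2. Simultaneous covering.

**Theorem 21.** *Let $p,q$ be symmetric crossing supermodular, with $q$ even. The minimum number of edges of a graph that covers both is*
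$$\Phi=\max\Big\{\dim(p)-1,\ \max_{Z\subseteq V}\big\lceil\tfrac12\big(\sigma_p(Z)+\sigma_q(V-Z)\big)\big\rceil\Big\},$$
*unless a configuration exists for $p$ and the class of covers of $q$, and then it is $\Phi+1$.*

*Proof.* By Lemma 11, the covers of $q$ form a switchable class, and their degree vectors are exactly those admissible for $q$. Apply (4) with $b(Z)=2k-\sigma_q(V-Z)$ for $Z\ne\emptyset$, where $2k\ge\sigma_q$. Then apply Theorem 19. ∎

Evenness cannot be omitted. Take two complementary 5-cycles, each with target 3. The formula gives 3, and neither function has a construction, because $\sigma_p=\sigma_q=5$ is odd. Three edges that give every vertex a new neighbor form a two-edge path and a separate edge $xy$. In the cycle that contains $xy$, the set $\{x,y\}$ is still left by only two edges.

### 6.3. Spanning trees and Hamiltonian cycles.

For these two classes there are no exceptions.

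**Theorem 22.** *Let $|V|\ge3$.*

1. *Let $m$ be the degree vector of a spanning tree. Some spanning tree with degrees $m$ covers $p$ if and only if $m$ is admissible.*
2. *Some Hamiltonian cycle covers $p$ if and only if $p(X)\le2|X|$ for all $X$.*

*Proof.* Necessity is clear. In point 2 put $m\equiv2$. Both classes are switchable, since one of the two switches keeps the graph connected. In both cases $m$ is legal, as $\dim(p)\le|V|$.

There is no wheel obstruction. In point 2, no set has $m(A_i)=1$. In point 1, a wheel would give a tree with maximum degree two and at least four leaves.

Consider a $C_4^*$-obstruction with $s$ valid orders. By Lemma 12.1, each member has $m(A_i)\ge s$. Choose $s$ edges from $A_1$, without exceeding $m$, one to each member that is opposite to $A_1$ in a valid order. They form a bracing forest $D$. In point 2, $D$ is a union of disjoint paths, so it extends to a Hamiltonian cycle.

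In point 1, let $A_1$ be a member consisting of leaves, if there is one. Then every opposite member contains a nonleaf. Otherwise it would hold $k=|V|-1$ leaves together with $A_1$, leaving one vertex for two members. Let the edges of $D$ end at such nonleaves. Each of the $|V|-s$ components of $(V,D)$ then has positive remaining degree, and these degrees sum to $2(|V|-s-1)$. So $D$ extends to a tree with degrees $m$.

In both cases Theorem 17 applies. ∎

## 7. Algorithm and complexity.

### 7.1. Short diagonals.

In the classes of sections 6.1 and 6.2, bracing can always be witnessed by at most three edges. This is clear for type $C_4^*$. For wheels it is the next lemma.

**Lemma 23.** *Let $\mathcal A$ be a wheel obstruction for $(p,m)$, and let $q$ be even. If some cover of $q$ with degrees $m$ has a diagonal, then some such cover has a diagonal with at most three edges.*

*Proof.* Pass to stubs, and choose a cover $F$ of $q$ with a shortest diagonal $D$. Suppose that $D$ has four consecutive edges, passing through $B_1,B_2,B_3$. Identify each $B_i$ with its pair of stubs, and let $T$ be the pair of outer ends of this subpath. The four edges link $T,B_1,B_2,B_3$ into a cycle.

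A switch of two of these edges either shortens $D$ or reverses a segment. By Lemma 11.2, the reversal gives a cover of $q$. Reversals produce all orders and orientations of the $B_i$. So the four edges may be replaced by any matching that links the four pairs into one cycle.

Fix an edge $cd\in F-D$. For $i\in\{1,2,3\}$, let $xy,x'y'$ be the edges at $B_i=\{y,y'\}$, and put $G=F-xy-x'y'-cd+xx'$. As $G$ has a shorter diagonal, it cannot be completed to a cover of $q$ with degrees $m$. By Lemma 11 applied to $q_G$, some set $X$ satisfies
$$q(X)>d_G(X)+|X\cap\{y,y',c,d\}|=d_F(X)+2\iota-2\varepsilon.$$
Here $\iota$ is the number of the three removed edges that lie inside $X$, and $\varepsilon$ is 1 if $x,x'\in X$ and 0 otherwise. So $\iota=0$ and $\varepsilon=1$. Thus $W_i=V-X$ contains $B_i$ and at least one of $c,d$, both edges at $B_i$ leave it, and $q_F(W_i)\ge-1$.

Changing the cycle changes $d_F(W_i)$ by an even number, so it cannot decrease it. Suppose that $W_i$ splits one of the four pairs. Arrange first the pairs inside $W_i$, then one split pair, then the pairs outside $W_i$, and then the other split pairs. With suitable orientations, only the closing edge can leave $W_i$, which is a decrease. So no pair is split. Then some cycle has only two edges leaving $W_i$, so the same holds in $F$. Hence $W_i$ is disjoint from the three pairs other than $B_i$, and $q_F(W_i)$ does not depend on the cycle.

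We may now assume that $c\in W_1\cap W_2$ and that the cycle has the order $T,B_1,B_2,B_3$. By (1), $q_F(W_1\cup W_2)\ge0$. If $W_1\cup W_2$ met $W_3$, then (1) would give $-1\le-2$. So $d\in W_3$ and $d\notin W_1\cup W_2$. Consider $cd$ and the edge between $B_1$ and $B_2$. One switch of these edges violates $W_1$, and the other violates $W_2$. This contradicts Lemma 11.2. ∎

### 7.2. Augmentation algorithm.

As in [5], a function $p$ is given by an evaluation oracle and a minimization oracle. The latter minimizes $z(X)-p_G(X)$ over nontrivial $X$, for any modular $z$ and any graph $G$. Numbers and edge multiplicities are written in binary.

**Theorem 24.** *Let nonnegative rational vertex costs $c$ be given. With the above oracles, each of the following can be found in polynomial time.*

(a) *Given laminar capacities and rational prices $w\ge0$ on $\mathcal L$, a cover $F$ of $p$ that respects the capacities and minimizes $\sum_v c(v)\deg_F(v)+\sum_L w(L)\,i_F(L)$.*

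(b) *Given an even function $q$, a cover $F$ of both $p$ and $q$ that minimizes $\sum_v c(v)\deg_F(v)$.*

*Proof.* Let $\mathcal F$ be the corresponding class. For a graph $D$, let $f(k,D)$ be the minimum cost of a member of $\mathcal F$ that has $k$ edges, contains $D$, and has admissible degrees.

By (5) and Lemma 11, $f(k,D)$ is the value of an integer program in the degree vector $z$ of the edges outside $D$. Its constraints are
$$z\ge0,\qquad z(V)=2(k-|D|),\qquad(z+\deg_D)(X)\ge p(X)\ \text{ for all }X,$$
together with the following.

- In case (a): $z(L)-y_L\le k-|D|$ and $0\le y_L\le u(L)-i_D(L)$ for $L\in\mathcal L$, where the variable $y_L$ has cost $w(L)$.
- In case (b): $z(X)\ge q_D(X)$ for all $X$.

Among the constraints for $p$, we only need the positive sets whose value exceeds that of every proper subset. By (2) and symmetry, these sets form a laminar family. The same holds for $q_D$. The incidence matrix of two laminar families is totally unimodular (see [11]). So $f(k,D)$ is the value of the linear relaxation, and the oracles allow us to compute it by the ellipsoid method.

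The value of the relaxation is convex in $k$. We can therefore minimize $f(k,\emptyset)$ over all integers $k$ above a given bound: treat $k$ as a variable, and test the two integers nearest to its optimal value.

*Step 1.* Compute $k_0=\max\{\lceil\sigma_p/2\rceil,\dim(p)-1\}$, the size of a smallest unconstrained cover [3].

*Step 2.* If $\sigma_p=2k_0$, compute an admissible $m$ with $m(V)=\sigma_p$ and its maximal tight sets, as in [5, section 7.2]. Test whether these sets form a construction. By Claim 13, no other partition can be one.

*Step 3.* If no construction was found, then by Theorem 17 the optimum is $\min_{k\ge k_0}f(k,\emptyset)$. Otherwise it is the smaller of $\min_{k>k_0}f(k,\emptyset)$ and $\min_D f(k_0,D)$, where $D$ runs over the $O(|V|^6)$ bracing graphs with at most three edges. This follows from Theorem 17 and Lemma 23. In case (a), we apply them to the graphs with the same degrees as a minimizer $F$ and with capacities $i_F(L)$. None of these graphs costs more than $F$.

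*Step 4.* It remains to find a graph that attains the optimum. Fixing some edges leaves an instance of the same kind, so Steps 1–3 can test whether they extend to an optimal solution. Let $M$ be the largest value of the given functions. For each pair of distinct vertices in turn, use binary search to fix as many parallel edges as an optimal extension allows, up to $M$. The final graph arises from an optimal solution by deleting loops and parallel copies beyond the $M$th. Hence it is optimal. ∎

For connectivity functions of graphs and hypergraphs, the oracles can be implemented by submodular function minimization.

**Corollary 25.** *Let a hypergraph $H_1$ and a graph $H_2$ on $V$ be given, with targets $\lambda_1$ and $\lambda_2$, where $\lambda_2$ is even. A smallest set of edges whose addition makes $H_i$ $\lambda_i$-edge-connected for $i=1,2$ can be found in polynomial time.*

## 8. Conclusion.

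The exceptions in partition constrained covering come from the function $p$ and from one local property of the constraint. For the constraints with this property, we determined the complete list of constructions, which consists of those of [5] and one more. A similar axiom, that at most one of several local choices is bad, underlies Bouchet's multimatroids [10].

We do not settle simultaneous augmentation when both targets are odd. The two 5-cycles of section 6.2 show that further exceptions occur there.
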